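# Testing means with undefined labels, whatever the other population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the means of two populations from data whose labels are known only through their probabilities. When labels are available, Welch's test ignores the other populations and, under bounded kurtosis, detects differences of order $n^{-1/2}$. We ask what remains of this property without labels. For every law of the other population, we compute the smallest detectable difference up to constants. A single test attains it without knowing this law or any variance. When no label is nearly certain, the worst-case rate is $n^{-3/8}$, already for well separated Gaussian components, and we obtain the exact minimax constant. We also characterize the mixing-weights that preserve the rate $n^{-1/2}$. The eigenvalues of their Gram matrix do not decide this.

*Keywords*: Adaptive tests, minimax power, missing labels, mixture-models, Winsorization.

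*AMS Subject Classification*: 62G10, 62G35, 62C20.

## 1 Introduction

Welch's t-test [12] is the usual tool for comparing the means of two populations. One reason is that it requires little: a bound on the kurtosis makes its level and its power reliable in large samples. Moreover, if the survey also contains individuals from other populations, they are simply removed, and their law plays no role.

Autin and Pouet [2] considered surveys in which this removal is impossible, because only the probability of each label is known. Their Mixing test inverts the mixing-weights operator, as in their work on densities [1], and is asymptotically valid when the components have four moments. They compare it numerically with an Oracle test, which knows the labels, and with an Expert test, which keeps the data whose label is likely to be the right one. They find a moderate loss with respect to the Oracle and relate it to the smallest eigenvalue of the Gram matrix of the weights.

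We ask the following question. *How much can the population that is not being tested hide a difference between those that are?* We assume that the tested components have a bounded standardized moment of order $q>2$, and we assume nothing about the others. For $q=4$ the answers are as follows.

- Each nuisance law has its own detection rate, between $n^{-1/2}$ and $n^{-3/8}$, given by an explicit integral. One test attains all these rates, and knowing the nuisance law would gain only a constant factor (Theorem 1).
- When the weights stay away from certainty, a Winsorized test attains the exact asymptotic minimax power against one-sided alternatives (Theorem 2).
- The Oracle rate holds for all nuisance laws if and only if enough labels are nearly certain, in a sense made precise in Corollary 1.

The earlier results that we know for means in this model concern fixed components. Maiboroda and Sugakova [11] and Doronin and Maiboroda [5] construct asymptotic tests on moments. Ma and Wang [10] attain the semiparametric efficiency bound for distribution functions, and Kurbucz [9] treats calibrated scores with covariates. All obtain the rate $n^{-1/2}$, since the effect studied here disappears when the components are fixed and $n$ grows.

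The closest uniform result is due to Chaudhuri, Li and Courtade [3], who estimate the mean of a bounded or Gaussian law when each observation has a known probability of corruption. Their outliers need not share a law, so they cannot be subtracted, and in dimension one it is rate-optimal to discard all data beyond one corruption threshold. Our test does subtract the nuisance component, and it uses a threshold that moves with the observed value.

Several tools are borrowed. Matching a linear statistic with a two-point bound follows Donoho and Liu [4] and Juditsky and Nemirovski [8]. Their theory concerns one given convex model and does not provide adaptation to the nuisance law. Winsorization as a minimax device goes back to Huber [7], and rounding a preliminary estimator is Le Cam's discretization device. Our worst-case exponent $(q-1)/(2q)$ is the one that Duchi, Jordan and Wainwright [6] found for means under local privacy. There the values are randomized, whereas here they are observed exactly.

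Section 2 sets up the problem and gives a Gaussian example. Section 3 describes the tests and proves the two theorems. Section 4 computes the rates in examples, and Section 5 concludes. The lemmas and the two propositions giving the lower bounds are in the appendix.

## 2 Description of the model and of the testing problem

### 2.1 Mixtures with known varying weights

We observe independent real random variables $X_1,\dots,X_n,Y_1,\dots,Y_n$ with
$$X_i\sim(1-b_i)P+b_iQ,\qquad Y_i\sim(1-b_i')P'+b_i'Q'.$$
The weights $b_i,b_i'\in[0,1]$ are known, and the four components are unknown. In the notation of [2], $b_i=\omega_2(i)$, and the operator $\Omega_X$ has rows $(1-b_i,b_i)$. We number the data so that $b_1\le\dots\le b_n$. A prime always denotes the corresponding object for the second sample.

Fix $q>2$ and $\kappa>1$.

**Definition 1.** The class $\mathcal P$ consists of the laws $P$ whose mean $m$ and standard deviation $\sigma\in(0,\infty)$ satisfy $\int|x-m|^q\,dP\le\kappa\sigma^q$.

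We assume $P,P'\in\mathcal P$. Their means and variances are unrestricted, and $Q,Q'$ are arbitrary.

Put $\bar b=n^{-1}\sum_ib_i$ and $S=\sum_i(b_i-\bar b)^2$. Theorem 1 uses the condition
$$S\ge vn,\qquad S'\ge vn, \tag{1}$$
for some $v>0$. The matrix ${}^t\Omega_X\Omega_X$ has determinant $nS$ and largest eigenvalue in $[n/2,n]$, so its smallest eigenvalue lies in $[S,2S]$. Thus (1) is the eigenvalue condition used in the proof of Lemma 5 of [2]. It implies $\bar b\ge v$.

We shall use the standard bound
$$\mathrm{TV}\Big(\bigotimes_iF_{1,i},\bigotimes_iF_{0,i}\Big)\le\frac12\Big(\exp\Big\{\sum_i\chi^2(F_{1,i},F_{0,i})\Big\}-1\Big)^{1/2}. \tag{2}$$

### 2.2 An example with Gaussian components

Let $q=4$, $\kappa>3$ and $b_1\ge\eta>0$. For a small $\varepsilon>0$, put $D=\varepsilon n^{1/8}$ and $t=\varepsilon n^{-1/2}$, and take
$$P=\mathcal N(0,1),\qquad P'=\mathcal N(tD,1),\qquad Q=Q'=\mathcal N(D,1).$$
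Each sample shows two distant clusters, and the tested means differ by $\varepsilon^2n^{-3/8}$. Under (1), the Oracle detects this difference with probability tending to one.

Now replace $P$ by $(1-t)P+tQ$. This law has the same mean as $P'$. Its kurtosis tends to $3+\varepsilon^5$, which is less than $\kappa$ for small $\varepsilon$. The replacement only moves the weight of $Q$ in the law of $X_i$ from $b_i$ to $b_i+(1-b_i)t$, so the sum in (2) is at most $nt^2/\eta=\varepsilon^2/\eta$.

Hence a test that is valid on $\mathcal P$ has power close to its level at this Gaussian alternative. A few members of the tested population could be sitting in the other cluster, and the data cannot rule this out.

### 2.3 The testing problem

We test $\mathcal H_0:m=m'$ against $\mathcal H_1:m\ne m'$. Fix $r\in(0,1/3)$. A test has level $r$ if it rejects with probability at most $r$ for all $P,P'\in\mathcal P$ with $m=m'$ and all $Q,Q'$.

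The weights enter the answer through
$$W(N)=\sum_{i=1}^n\frac1{\max(b_i,b_{\lceil N\rceil})},\qquad 0<N\le n.$$
This function is non-increasing, with values in $[n,\infty]$. For $\delta\ge n^{-1/2}$ and $y\ge1$, put
$$N_\delta(y)=\delta^{-2}y^{2-q},\qquad g_\delta(y)=\frac{y^2}{\delta^2\,W(N_\delta(y))}\,\mathbf 1\{\delta y^{q-1}\le1\}.$$
For a centre $\mu$ and a scale $s>0$, write $y_{\mu,s}(x)=\max(1,|x-\mu|/s)$.

**Definition 2.** The detection rate associated with $Q$ at $(\mu,s)$ is
$$\rho(Q,\mu,s)=\inf\Big\{\delta\ge n^{-1/2}:\ \int g_\delta(y_{\mu,s}(x))\,dQ(x)\le1\Big\}.$$

We abbreviate $\rho=\rho(Q,m,\sigma)$ and $\rho'=\rho'(Q',m',\sigma')$. By Lemma 2,
$$n^{-1/2}\le\rho\le n^{-(q-1)/(2q)}.$$
We say that $(\mu,s)$ is *close to* $(m,\sigma)$ if $|\mu-m|\le\sigma$ and $\sigma/2\le s\le2\sigma$.

## 3 Description of the tests

### 3.1 Mixing test: $\Delta_m$

Call $a_1,\dots,a_n$ *inverting weights* if $\sum_ia_i=1$ and $\sum_ia_ib_i=0$. For such weights and any bounded measurable $f$,
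$$\mathbb E\sum_ia_if(X_i)=\int f\,dP,$$
whatever $Q$ is. The test of [2] estimates $m$ by $\sum_ia_iX_i$ with $a_i=1/n-\bar b(b_i-\bar b)/S$. If $Q$ has mean $m_Q$, the variance of this estimator contains the term $(m-m_Q)^2\sum_ia_i^2b_i(1-b_i)$, which has no bound uniform in $Q$.

The next two tests limit the influence of distant values. They start from preliminary estimators $(\hat\mu,\hat\sigma)$ of $(m,\sigma)$. Lemma 1 constructs these from any inverting weights and shows that they are uniformly consistent when $\sum_ia_i^2\to0$.

### 3.2 Graded test: $\Delta_g$

For $0<N\le n$ and $k=\lceil N\rceil$, let $w_i(N)$ be proportional to $\min(1,b_k/b_i)$, with sum one. The minimum is taken to be $1$ when $b_i=0$. Put
$$a_i(N)=w_i(N)-\frac{b_i-\bar b}{S}\sum_jw_j(N)b_j .$$
These are inverting weights (Lemma 3). For $N=n$ they are those of the Mixing test. As $N$ decreases they favour the surest labels, as the Expert does, while the second term removes the Expert's bias.

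Given $(\mu,s,\delta)$, write $y_i=y_{\mu,s}(X_i)$ and define
$$\hat m(\mu,s,\delta)=\mu+\sum_{i=1}^na_i\big(N_\delta(y_i)\big)\,(X_i-\mu)\,\mathbf 1\{\delta y_i^{q-1}\le1\}.$$
Thus the more extreme a value is, the more the certainty of its label matters. The parameters are chosen in two steps.

1. Compute $(\hat\mu,\hat\sigma)$ with the weights $a_i(n)$. Let $\tilde s=2^j$, where $j$ is an integer nearest to $\log_2\hat\sigma$. Let $\tilde\mu$ be a multiple of $\tilde s/2$ nearest to $\hat\mu$.
2. Let $\hat\delta$ be the smallest $\delta$ in the grid $\{2^jn^{-1/2}:j\ge0\}$ such that
$$\frac1n\sum_{i=1}^ng_\delta\big(y_{\tilde\mu,\tilde s}(X_i)\big)\le1.$$
It exists because $g_\delta=0$ for $\delta>1$.

Put $\hat m=\hat m(\tilde\mu,\tilde s,\hat\delta)$, and do the same with the second sample. With
$$K=4^q(1+\kappa),\qquad C_v=2+\frac2v,\qquad C_0^2=\frac{216}{r}\Big[K^2+C_v\Big(K+\frac2v\Big)\Big],$$
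the Graded test is
$$\Delta_g=\mathbf 1\big\{|\hat m-\hat m'|>C_0(\tilde s\hat\delta+\tilde s'\hat\delta')\big\}.$$

**Theorem 1.** *There are $c,C,n_0>0$, depending only on $q,\kappa,v,r$, such that the following holds for all $n\ge n_0$ and all weights satisfying (1).*

*(i) The test $\Delta_g$ has level $r$. For all $P,P'\in\mathcal P$ and all $Q,Q'$, it rejects with probability at least $1-r$ whenever*
$$|m-m'|\ge C(\sigma\rho+\sigma'\rho').$$

*(ii) Let $Q,Q'$, $\mu\in\mathbb R$ and $s,s'>0$ be arbitrary. There are $P,P'\in\mathcal P$, with $(m,\sigma)$ close to $(\mu,s)$ and $(m',\sigma')$ close to $(\mu,s')$, such that*
$$|m-m'|\ge c(\sigma\rho+\sigma'\rho')$$
*and every test of level $r$ has power at most $2r$ at $(P,Q,P',Q')$. This remains true for tests that know $Q,Q'$ and have level $r$ only for these nuisance laws.*

**Remark 1.** Part (ii) takes a worst case over the shapes of the tested components, but not over the nuisance laws. A single test is therefore optimal, up to constants, for each nuisance law separately.

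**Proof.** We first show that, with probability at least $1-r/2$,
$$|\hat m-m|\le C_0\tilde s\hat\delta\le C_1\sigma\rho \tag{3}$$
for a constant $C_1$.

Let $\mathcal G$ be the set of pairs $(\mu,s)$ close to $(m,\sigma)$ such that $s\in2^{\mathbb Z}$ and $\mu\in(s/2)\mathbb Z$. This set is not random and has at most $27$ elements. By Lemmas 1 and 3, we have $|\hat\mu-m|+|\hat\sigma-\sigma|\le\sigma/4$ with probability tending to one, uniformly in the weights and the components. On this event $(\tilde\mu,\tilde s)\in\mathcal G$.

Fix $(\mu,s)\in\mathcal G$ and write $y=y_{\mu,s}$. Put
$$\hat I(\delta)=\frac1n\sum_ig_\delta(y(X_i)),\qquad I(\delta)=\mathbb E\hat I(\delta)=(1-\bar b)\int g_\delta(y)\,dP+\bar b\int g_\delta(y)\,dQ.$$
By Lemma 2, both functions are non-increasing, $I(2\delta)\le I(\delta)/4$, and
$$\mathrm{Var}\,\hat I(\delta)\le\frac{\sup g_\delta}{n}\,I(\delta)\le\varepsilon_nI(\delta),\qquad \varepsilon_n=n^{-(q-2)/(q-1)}.$$

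Let $\delta_0$ be the smallest grid point with $I(\delta_0)\le1/2$. Let $\mathcal D$ be the set of grid points $\delta\le\delta_0$ with $I(\delta)\le2$. A grid point $\delta\le\delta_0/4$ has $I(\delta)\ge4I(\delta_0/2)>2$, so $\mathcal D$ has at most two elements.

Chebyshev's inequality gives $\mathbb P(\hat I(\delta_0)>1)\le2\varepsilon_n$. If some grid point has $I>2$ and $\delta_1$ is the largest one, it also gives $\mathbb P(\hat I(\delta_1)\le1)\le2\varepsilon_n$. Hence step 2, run with $(\mu,s)$, selects a point of $\mathcal D$ with probability at least $1-4\varepsilon_n$.

For $\delta\in\mathcal D$ we have $\int g_\delta(y)\,dQ\le2/\bar b\le2/v$. Lemma 4 then yields
$$\mathbb P\big(|\hat m(\mu,s,\delta)-m|>C_0s\delta\big)\le r/216.$$
There are at most $54$ triples $(\mu,s,\delta)$ to consider. Choose $n_0$ so that $108\varepsilon_n$ and the failure probability of the preliminary step add up to at most $r/4$. A union bound shows that, with probability at least $1-r/2$, the selected triple is one of these and the first inequality in (3) holds.

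For the second inequality, let $A=\sqrt{2K+2}$ and $\delta=2A\rho(Q,\mu,s)$. Lemma 2 gives
$$I(\delta)\le\frac K{n\delta^2}+\frac1{A^2}\le\frac12 .$$
Thus $\delta_0\le4A\rho(Q,\mu,s)\le4^qA\rho$. Since $s\le2\sigma$, (3) follows.

With probability at least $1-r$, (3) holds for both samples. On this event the test accepts if $m=m'$, and it rejects if $|m-m'|>2C_1(\sigma\rho+\sigma'\rho')$. This proves (i).

For (ii), assume by symmetry that $s\rho(Q,\mu,s)\ge s'\rho'(Q',\mu,s')$. Take $P_0,P_1$ from Proposition 1, and let $P'$ be uniform on $\{\mu-s',\mu+s'\}$. Then $(P_0,Q,P',Q')$ satisfies $\mathcal H_0$, and replacing $P_0$ by $P_1$ changes any rejection probability by at most $r$. The choice $P=P_1$ has the required separation by Proposition 1 and Lemma 2(iii). ∎

### 3.3 Winsorized test: $\Delta_w$

We now look for the exact worst-case power against the one-sided alternative $m>m'$. Suppose $b_1,b_1'>0$ and put
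$$J=\sum_{i=1}^n\frac1{b_i}-\frac n{\bar b}=\sum_{i=1}^n\frac{(1-b_i/\bar b)^2}{b_i}.$$
In place of (1) we assume that, as $n\to\infty$,
$$b_1J^{1/q}\to\infty,\qquad b_1'J'^{1/q}\to\infty. \tag{4}$$
For weights bounded away from zero, this only asks that $J,J'\to\infty$. Very weakly varying weights are therefore allowed.

Define $a_i^*=(1/b_i-1/\bar b)/J$. These are inverting weights, and
$$\sum_ia_i^{*2}b_i=\frac1J,\qquad\sum_ia_i^{*2}\le\frac1{b_1J},\qquad\max_i|a_i^*|\le\frac1{b_1J}. \tag{5}$$

Let $\Phi$ be the standard Gaussian distribution function. Put $z=\Phi^{-1}(1-r)$ and fix $d>z$. With $\gamma=1-1/q$ and $p=2q/(q+1)$, define
$$R=(\kappa-1)^{1/q}\sigma J^{-\gamma/2},\qquad L=(d/2)^\gamma\,(R^p+R'^p)^{1/p},$$
$$\varphi=\Big(\frac{R^p}{R^p+R'^p}\Big)^{1/2},\qquad t=\frac{d\varphi}{2\sqrt J},\qquad D=\sigma\Big(\frac{\kappa-1}t\Big)^{1/q},\qquad T=\gamma D.$$
Since $2/p+\gamma=2$, we have
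$$\varphi^2+\varphi'^2=1,\qquad tD=L\varphi^2,\qquad \frac T{\sqrt J}=\frac{2\gamma L}{d}\,\varphi. \tag{6}$$

Compute the preliminary estimators with the weights $a_i^*$. Let $\hat L,\hat T,\hat T'$ be obtained by substituting $\hat\sigma,\hat\sigma'$ for $\sigma,\sigma'$. Writing $[x]_l^u=\min(\max(x,l),u)$, put
$$\check m=\sum_ia_i^*\,[X_i]_{\hat\mu-\hat T}^{\hat\mu+\hat T},\qquad\Delta_w=\mathbf 1\Big\{\check m-\check m'>\hat L\Big(\frac1q+\frac{2\gamma z}d\Big)\Big\}.$$

**Theorem 2.** *Assume (4). In what follows, $P,P'$ range over $\mathcal P$ and $Q,Q'$ over all laws.*

*(i) The Winsorized test satisfies*
$$\limsup_n\sup_{m\le m'}\mathbb P(\Delta_w=1)\le r,\qquad\liminf_n\inf_{m-m'\ge2L}\mathbb P(\Delta_w=1)\ge\Phi(d-z).$$

*(ii) Every sequence of tests $\Delta$ with $\limsup_n\sup_{m=m'}\mathbb P(\Delta=1)\le r$ satisfies*
$$\limsup_n\inf_{m-m'\ge2L}\mathbb P(\Delta=1)\le\Phi(d-z).$$
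*This remains true when $\sigma,\sigma'$ are fixed to any known values, which may depend on $n$.*

**Remark 2.** The weights enter only through $J$, which compares the harmonic and arithmetic means of the $b_i$. In Welch's test the contributions of the two samples combine in the $\ell^2$ norm. Here they combine in the $\ell^p$ norm, with $p=8/5$ when $q=4$.

**Proof.** Part (ii) is Proposition 2. For (i), it suffices to argue along an arbitrary sequence of components. When studying the first sample we translate it so that $m=0$. Since $t\le d/(2\sqrt J)$, condition (4) implies
$$t/b_1\to0,\qquad T/\sigma\to\infty,\qquad\sigma^2/(b_1T^2)\to0. \tag{7}$$

*Bias.* Consider first $U=\sum_ia_i^*[X_i]_{-T}^T$. Young's inequality gives $|x|-T\le D^{1-q}|x|^q/q$, so
$$|\mathbb EU|\le\int(|x|-T)_+\,dP\le\frac{D^{1-q}}q\int_{|x|>T}|x|^q\,dP.$$
By Jensen's inequality, for large $n$,
$$\int_{|x|\le T}|x|^q\,dP\ge\Big(\int_{|x|\le T}x^2\,dP\Big)^{q/2}\ge(\sigma^2-\kappa\sigma^qT^{2-q})^{q/2}=(1-o(1))\sigma^q.$$
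The tail integral is therefore at most $(\kappa-1+o(1))\sigma^q=(1+o(1))tD^q$. Hence $|\mathbb EU|\le(1+o(1))\,tD/q$.

*Fluctuations.* By (5) and (7),
$$\mathrm{Var}\,U\le\sum_ia_i^{*2}(\sigma^2+b_iT^2)\le(1+o(1))\,T^2/J.$$
Each centred summand of $U$ is bounded by $2T/(b_1J)$, which is $o(L)$ by (4) and (6).

*Estimated endpoints.* Relative errors $o(1)$ in $\sigma,\sigma'$ produce relative errors $o(1)$ in $L,\varphi,T$, whatever the ratio $R/R'$. By Lemma 1 and (5), there is thus a sequence $\epsilon_n\to0$ such that, with probability tending to one,
$$|\hat\mu|+|\hat T-T|\le\epsilon_nT,\qquad|\hat L/L-1|\le\epsilon_n.$$
Let $\hat F(x)=\sum_ia_i^*\mathbf 1\{X_i\le x\}$. The derivatives of $\sum_ia_i^*[X_i]_l^u$ in $l$ and $u$ are $\hat F(l)$ and $1-\hat F(u)$ almost everywhere. On the above event,
$$|\check m-U|\le\int_{|x+T|\le\epsilon_nT}|\hat F(x)|\,dx+\int_{|x-T|\le\epsilon_nT}|1-\hat F(x)|\,dx.$$
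For $x\ge T/2$, the probability $\pi=P((x,\infty))$ is at most $\kappa(2\sigma/T)^q=O(t)$. By (5) and (7),
$$\mathbb E|1-\hat F(x)|\le\pi+\Big(\sum_ia_i^{*2}(\pi+b_i)\Big)^{1/2}=O(J^{-1/2}).$$
The left tail is treated in the same way. The two integrals thus have expectation $O(\epsilon_nT/\sqrt J)=o(L)$.

*Conclusion.* Put $V=2\gamma L/d$. Combining the two samples and using (6),
$$\check m-\check m'=m-m'+\beta_n+VZ_n+o_{\mathbb P}(L),\qquad|\beta_n|\le(1+o(1))L/q.$$
Here $Z_n$ is a sum of independent centred variables that are uniformly $o(1)$, and $\mathrm{Var}\,Z_n\le1+o(1)$. By Lindeberg's theorem, every subsequence has a further subsequence along which $Z_n$ converges to a centred Gaussian law with variance in $[0,1]$.

The threshold of the test is $L/q+zV+o_{\mathbb P}(L)$. If $m\le m'$, rejection implies $Z_n>z-o_{\mathbb P}(1)$. If $m-m'\ge2L=2L/q+dV$, acceptance implies $Z_n\le z-d+o_{\mathbb P}(1)$. Since $0<z<d$, both claims follow. ∎

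## 4 Performances on examples

### 4.1 Graded test versus Oracle test

Under (1), the Oracle detects differences of order $(\sigma+\sigma')n^{-1/2}$. By Theorem 1, the corresponding worst-case rate for a sample without labels is $\rho^*=\sup_Q\rho(Q,m,\sigma)$. It depends only on the weights and on $q$.

**Corollary 1.** *The rate $\rho^*$ is the infimum of the $\delta\ge n^{-1/2}$ such that*
$$\delta^q\,N\,W(N)^{q/2-1}\ge1\quad\text{whenever }\ \delta^{-q/(q-1)}\le N\le\delta^{-2}. \tag{8}$$
*Along a sequence of weights, $\rho^*=O(n^{-1/2})$ if and only if, for some $c>0$,*
$$W(N)\ge c\,n\,(n/N)^{2/(q-2)}\quad\text{whenever }\ n^{q/(2q-2)}\le N\le n.$$

**Proof.** The function $g_\delta$ is non-increasing in $\delta$, and $Q$ may be a point mass. Hence $\rho^*$ is the infimum of the $\delta\ge n^{-1/2}$ with $\sup_yg_\delta(y)\le1$. The substitution $N=N_\delta(y)$ turns this condition into (8).

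For the second claim, take $\delta$ to be a constant multiple of $n^{-1/2}$ in (8). Changing the endpoints of the range of $N$ by constant factors only changes $c$, because $W$ is non-increasing and at least $n$. ∎

Table 1 gives examples for $q=4$, with (1) assumed throughout. In the first three lines, $NW(N)$ has the order of a non-decreasing function, so (8) is decided at $N=\delta^{-4/3}$. In the last line it is decided at $N$ of order $\ell$.

**Table 1.** Worst-case rates under bounded kurtosis

| Weights | Order of $W(N)$, $N\ge1$ | Order of $\rho^*$ |
|---|---|---|
| all $b_i\ge\eta>0$ | $n$ | $n^{-3/8}$ |
| $b_i=i/n$ | $n\log(en/N)$ | $(n\log n)^{-3/8}$ |
| $b_i=(i/n)^\theta$, $1<\theta\le2$ | $n(n/N)^{\theta-1}$ | $n^{-3\theta/(4+4\theta)}$ |
| $\ell$ of the $b_i$ are $0$, the others are $\ge\eta$, $\sqrt n\le\ell\le n/2$ | $\infty$ if $N\le\ell$, otherwise $n$ | $(n\ell)^{-1/4}$ |

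In particular, the weights $b_i=(i/n)^2$ preserve the Oracle rate. For even $n$, replace them by the two values $\bar b\pm\sqrt{S/n}$, each used $n/2$ times. These values tend to $1/3\pm2/\sqrt{45}$, both in $(0,1)$. The matrix ${}^t\Omega_X\Omega_X$ is exactly the same, but the rate becomes $n^{-3/8}$. Hence no function of this matrix determines the worst-case loss.

### 4.2 Effect of the distance between components

Let $q=4$, $b_1\ge\eta$ and $Q=\mathcal N(m+D\sigma,\sigma^2)$ with $D\ge1$. Since $W\asymp n$, the rate $\rho$ has the order of the smallest $\delta\ge n^{-1/2}$ such that
$$\int y^2\,\mathbf 1\{y\le\delta^{-1/3}\}\,dQ\le n\delta^2,\qquad y=y_{m,\sigma}.$$
This integral is always $O(D^2)$. It is $O(1)$ if $\delta^{-1/3}\le D/2$, and it has order $D^2$ if $\delta^{-1/3}\ge2D$. Therefore
$$\rho\asymp n^{-1/2}+\min\big(Dn^{-1/2},\,D^{-3}\big).$$
Separating the components first makes the problem harder. The difficulty peaks at $D\asymp n^{1/8}$, and the Oracle rate returns only at $D\asymp n^{1/6}$.

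### 4.3 Two groups of weights

In the simulations of [2], half of the weights equal $1-\alpha$ and half equal $\alpha$, with $1/2<\alpha<1$. Then $J=n(2\alpha-1)^2/(2\alpha(1-\alpha))$. Take $q=4$, $\alpha'=\alpha$ and $\sigma'=\sigma$. By Theorem 2, the smallest difference at which the one-sided power $\Phi(d-z)$ can be guaranteed is asymptotically
$$2^{5/4}\,d^{3/4}(\kappa-1)^{1/4}\,\sigma\left(\frac{\alpha(1-\alpha)}{n(2\alpha-1)^2}\right)^{3/8}.$$
For the Oracle test it is $2d\sigma n^{-1/2}$.

## 5 Conclusion

Without labels, the population that is not tested affects the detection rate. Its effect is measured by $\rho$, and the Graded test attains this rate for every nuisance law. Under (4), the Winsorized test attains the exact worst-case power.

These results do not contradict the moderate losses observed in [2]. The components simulated there are close to each other, and the factor $n^{1/8}$ grows slowly. We have also made no attempt to optimize $C_0$, which is too conservative for practical use.

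Two questions remain open. One is the exact constant for each nuisance law. The other is the analogue of Theorem 1 with several nuisance components, where the observations are no longer ordered by a single weight.

## 6 Appendix

The lemmas and Proposition 1 are stated for the first sample and apply equally to the second.

**Lemma 1.** *Let $(a_i)$ be inverting weights and $\tau=(\sum_ia_i^2)^{1/4}$. There are constants $\tau_0,C>0$, depending only on $q,\kappa$, and estimators $\hat\mu$ and $\hat\sigma>0$ with the following property. If $\tau\le\tau_0$, then for all $P\in\mathcal P$ and all $Q$,*
$$\mathbb P\big(|\hat\mu-m|+|\hat\sigma-\sigma|\le C\sigma\tau^{1-2/q}\big)\ge1-8\tau.$$

**Proof.** Take $\tau_0<1/2$ and put
$$\hat F(x)=\sum_ia_i\mathbf 1\{X_i\le x\},\qquad l=\inf\{x:\hat F(x)\ge\tau\},\qquad u=\inf\{x:\hat F(x)\ge1-\tau\}.$$
Then $l\le u$. Define
$$\hat\mu=\sum_ia_i[X_i]_l^u,\qquad\hat\sigma^2=\sum_ia_i([X_i]_l^u)^2-\hat\mu^2,$$
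and set $\hat\sigma=1$ if the last expression is not positive. The two formulas are equivariant under changes of location and scale, so we may assume $m=0$ and $\sigma=1$.

The mean of $\hat F$ is the distribution function $F$ of $P$. Let $\xi_i$ be independent random signs. Symmetrization, followed by Doob's inequality conditionally on the data, gives
$$\mathbb E\sup_x|\hat F(x)-F(x)|\le2\,\mathbb E\sup_x\Big|\sum_i\xi_ia_i\mathbf 1\{X_i\le x\}\Big|\le4\tau^2.$$
Hence $\sup|\hat F-F|\le\tau/2$ with probability at least $1-8\tau$.

On this event, $P$ gives mass at least $\tau/2$ to each of $(-\infty,l]$ and $[u,\infty)$, and mass at most $3\tau$ to the complement of $[l,u]$. Markov's inequality gives $[l,u]\subset[-M,M]$ with $M=(2\kappa/\tau)^{1/q}$.

For $j=1,2$, the function $([x]_l^u)^j$ has total variation at most $2M^j$. Integration by parts and Hölder's inequality give
$$\Big|\sum_ia_i([X_i]_l^u)^j-\int x^j\,dP\Big|\le\tau M^j+3\tau M^j+\kappa^{j/q}(3\tau)^{1-j/q}=O(\tau^{1-2/q}).$$
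The claim follows for $\tau_0$ small enough. ∎

**Lemma 2.** *Let $\delta\ge n^{-1/2}$, $A\ge1$ and $y,\tilde y\ge1$.*

*(i) We have $g_{A\delta}(y)\le A^{-2}g_\delta(y)$ and $g_\delta(y)\le n^{-1}\min\big(y^2\delta^{-2},\,\delta^{-2q/(q-1)}\big)$.*

*(ii) If $y/A\le\tilde y\le Ay$, then $g_{A^{q-1}\delta}(\tilde y)\le g_\delta(y)$.*

*(iii) If $(\mu,s)$ is close to $(m,\sigma)$, then $\rho(Q,\mu,s)$ and $\rho(Q,m,\sigma)$ are within a factor $4^{q-1}$ of each other. If moreover $P\in\mathcal P$ has mean $m$ and standard deviation $\sigma$, then $\int y_{\mu,s}^q\,dP\le K$.*

**Proof.** Part (i) holds because $W$ is non-increasing and at least $n$.

For (ii), put $\tilde\delta=A^{q-1}\delta$. Then
$$\tilde\delta\tilde y^{q-1}\ge\delta y^{q-1},\qquad N_{\tilde\delta}(\tilde y)\le N_\delta(y),\qquad\tilde y/\tilde\delta\le y/\delta.$$
These inequalities compare the three factors of $g$.

For (iii), the functions $y_{\mu,s}$ and $y_{m,\sigma}$ are within a factor $4$ of each other. Apply (ii) in both directions, and use $\int y_{m,\sigma}^q\,dP\le1+\kappa$. ∎

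**Lemma 3.** *Under (1), the $a_i(N)$ are inverting weights, and*
$$\sum_ia_i(N)^2\le\frac{C_v}N,\qquad\sum_ia_i(N)^2b_i\le\frac{C_v}{W(N)}.$$

**Proof.** The first claim follows from $\sum_i(b_i-\bar b)=0$ and $\sum_i(b_i-\bar b)b_i=S$.

Write $W=W(N)$ and $k=\lceil N\rceil$. The first $k$ weights $w_i$ are equal and maximal, so $w_i\le1/N$ for all $i$. If $b_k>0$, then $w_i=1/(W\max(b_i,b_k))$. If $b_k=0$, then $w_ib_i=0$. In both cases $w_ib_i\le1/W$. Hence
$$\sum_iw_i^2\le\frac1N,\qquad\sum_iw_i^2b_i\le\frac1W,\qquad\sum_i(a_i-w_i)^2=\frac{(\sum_jw_jb_j)^2}S\le\frac n{vW^2}\le\frac1{vW}.$$
We conclude with $a_i^2\le2w_i^2+2(a_i-w_i)^2$, $b_i\le1$ and $W\ge N$. ∎

**Lemma 4.** *Assume (1). Let $(\mu,s)$ be close to $(m,\sigma)$, let $y=y_{\mu,s}$ and let $\delta\ge n^{-1/2}$. Then*
$$\mathbb E\big(\hat m(\mu,s,\delta)-m\big)^2\le s^2\delta^2\Big[K^2+C_v\Big(K+\int g_\delta(y)\,dQ\Big)\Big].$$

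**Proof.** Let $E=\{x:\delta y(x)^{q-1}\le1\}$. For each $x$, the weights $a_i(N_\delta(y(x)))$ are inverting. The estimator therefore has mean $\mu+\int_E(x-\mu)\,dP$. The absolute value of its bias is at most
$$s\int_{E^c}y\,dP\le s\delta\int y^q\,dP\le s\delta K.$$
By independence and Lemma 3, its variance is at most
$$s^2\int_Ey^2\sum_ia_i(N_\delta(y))^2\,(dP+b_i\,dQ)\le C_vs^2\delta^2\Big(\int y^q\,dP+\int g_\delta(y)\,dQ\Big).\qquad∎$$

**Proposition 1.** *There is $c>0$, depending only on $q,\kappa,r$, with the following property. For all weights and all $Q,\mu,s$, there are $P_0,P_1\in\mathcal P$ such that:*

- *$P_0$ has mean $\mu$ and standard deviation $s$;*
- *the mean and standard deviation of $P_1$ form a pair close to $(\mu,s)$, and its mean is at least $\mu+cs\rho(Q,\mu,s)$;*
- *the laws of $(X_1,\dots,X_n)$ under $(P_0,Q)$ and $(P_1,Q)$ are within total variation distance $r$.*

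**Proof.** Take $\mu=0$ and $s=1$, and write $\rho=\rho(Q,0,1)$. Let $\theta\in(0,1/2)$ be a small constant depending only on $q,\kappa,r$. Denote by $F_{j,i}$ the law of $X_i$ under $(P_j,Q)$.

*First case: $\rho\le4n^{-1/2}$.* Let $P_0$ and $P_1$ be the laws on $\{-1,1\}$ with means $0$ and $\theta n^{-1/2}$. The latter mean is at least $\theta\rho/4$. For small $\theta$, both laws belong to $\mathcal P$ because $\kappa>1$, and the closeness condition holds. By convexity, $\sum_i\chi^2(F_{1,i},F_{0,i})\le\theta^2$, and (2) concludes.

*Second case: $\rho>4n^{-1/2}$.* Put $\delta=\rho/2$. Then $\int g_\delta(y_{0,1})\,dQ>1$, and by Lemma 2 the set $\{|x|\le1\}$ contributes at most $1/4$. By restricting and scaling down $Q$, we obtain a measure $\tilde Q\le Q$, carried by $\{|x|>1,\ g_\delta(|x|)>0\}$, such that
$$\int g_\delta(|x|)\,d\tilde Q=\frac12.$$
On this set, write $N=N_\delta(|x|)$ and $W=W(N)$, which is finite. Define a measure $\nu$ and a signed measure $\zeta$ by their densities with respect to $\tilde Q$:
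$$\dot\nu=\frac{\theta N}W,\qquad\dot\zeta=\frac{\theta x}{\delta W}.$$
Then
$$\int|x|^q\,d\nu=\frac\theta2,\qquad\int x\,d\zeta=\frac{\theta\delta}2,\qquad\frac{|\dot\zeta|}{\dot\nu}=\delta|x|^{q-1}\le1.$$
The Cauchy–Schwarz inequality and $W\ge n$ give
$$|\zeta(\mathbb R)|\le\theta\Big(\int\frac{x^2}{\delta^2W}\,d\tilde Q\Big)^{1/2}\Big(\int\frac{d\tilde Q}W\Big)^{1/2}\le\frac\theta{\sqrt{2n}}.$$

The absolute moments of $\nu$ of orders $0$, $1$ and $2$ are at most $\theta/2$. We can therefore choose a law $B$, uniform on two points $-1+O(\theta)$ and $1+O(\theta)$, such that
$$P_0=(1-\nu(\mathbb R))B+\nu$$
has mean $0$ and variance $1$. Put
$$P_1=P_0+\zeta-\zeta(\mathbb R)B.$$
This is a probability measure because $|\zeta|\le\nu$ and $\nu(\mathbb R)\le\theta/2$.

The mean of $P_1$ is $\theta\delta/2+O(\theta^2n^{-1/2})$. For small $\theta$ it lies in $[\theta\delta/4,\theta\delta]$, and $\delta\le1$. Both laws thus have mean $O(\theta)$, variance $1+O(\theta)$ and $q$-th absolute moment $1+O(\theta)$, with constants depending only on $q$. For small $\theta$, they belong to $\mathcal P$ and satisfy the first two claims.

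It remains to bound the distance. Put $\omega_i=1-b_i$. We have
$$F_{1,i}-F_{0,i}=\omega_i\zeta-\omega_i\zeta(\mathbb R)B,\qquad F_{0,i}\ge(\omega_i\nu+b_i\tilde Q)+\omega_iB/2.$$
Use $(u_1+u_2)^2/(v_1+v_2)\le u_1^2/v_1+u_2^2/v_2$ and $\omega_i^2/(\omega_i\dot\nu+b_i)\le1/(\dot\nu+b_i)$ to get
$$\chi^2(F_{1,i},F_{0,i})\le\int\frac{\dot\zeta^2}{\dot\nu+b_i}\,d\tilde Q+2\zeta(\mathbb R)^2.$$
Splitting the sum at $k=\lceil N\rceil$ gives
$$\sum_i\frac1{\dot\nu+b_i}\le\frac{k-1}{\dot\nu}+\sum_{i\ge k}\frac1{b_i}\le\frac W\theta+W\le\frac{2W}\theta.$$
Therefore
$$\sum_i\chi^2(F_{1,i},F_{0,i})\le2\theta\int\frac{x^2}{\delta^2W}\,d\tilde Q+\theta^2\le2\theta.$$
For small $\theta$, (2) gives the third claim. ∎

**Proposition 2.** *Assume (4), and prescribe $\sigma,\sigma'>0$ for each $n$. Among components with these standard deviations, no sequence of tests with asymptotic level $r$ has worst-case power over $m-m'=2L$ with upper limit greater than $\Phi(d-z)$.*

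**Proof.** Fix $\lambda>1$, and put $t_1=\lambda t$, $D_1=D/\lambda$ and $u=(1-\bar b)/\bar b$. Writing $\mathsf e_x$ for the point mass at $x$, define
$$P_\pm=(1-t_1)B+t_1\mathsf e_{\pm D_1},\qquad Q_\pm=\frac{1\mp ut_1}2\,\mathsf e_{D_1}+\frac{1\pm ut_1}2\,\mathsf e_{-D_1}.$$
Here $B$ is uniform on $\{-\sigma_0,\sigma_0\}$, with $\sigma_0$ chosen so that $P_\pm$ has variance $\sigma^2$.

By (7), $ut_1\le t_1/b_1\to0$, so $Q_\pm$ are probability measures for large $n$. Since $q>2$, we have $t_1D_1^2/\sigma^2\to0$, and thus $\sigma_0/\sigma\to1$. The standardized $q$-th moment of $P_\pm$ tends to $1+\lambda^{1-q}(\kappa-1)<\kappa$. Hence $P_\pm\in\mathcal P$ for large $n$. Their means are $\pm tD$.

Make the same construction for the second sample, and translate all its components by $-L$. By (6), $tD+t'D'=L$. The configuration $(P_-,Q_-,P'_+,Q'_+)$ therefore has $m=m'$, while $(P_+,Q_+,P'_-,Q'_-)$ has $m-m'=2L$.

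For large $n$ we have $D_1>\sigma_0$. Under $(P_\pm,Q_\pm)$, the probabilities that $X_i$ equals $\sigma_0$ or $-\sigma_0$ do not depend on the sign, and
$$\mathbb P(X_i=D_1)=\frac{f_i(1\pm h_i)}2,\qquad\mathbb P(X_i=-D_1)=\frac{f_i(1\mp h_i)}2,$$
where
$$f_i=b_i+(1-b_i)t_1,\qquad h_i=\frac{t_1(1-b_i/\bar b)}{f_i}.$$
By (7), $\max_i|h_i|\le t_1/b_1\to0$, and $f_i/b_i\to1$ uniformly in $i$. Hence
$$\sum_if_ih_i^2+\sum_if_i'h_i'^2=(1+o(1))\,\lambda^2(t^2J+t'^2J')\longrightarrow\frac{\lambda^2d^2}4.$$

The contribution of $X_i$ to the log-likelihood ratio of the two configurations is
$$\big(\mathbf 1\{X_i=D_1\}-\mathbf 1\{X_i=-D_1\}\big)\log\frac{1+h_i}{1-h_i}.$$
It is uniformly $o(1)$ and has variance $4f_ih_i^2(1+o(1))$. Its mean is $-2f_ih_i^2(1+o(1))$ under the null configuration and $2f_ih_i^2(1+o(1))$ under the alternative. The same holds for $Y_i$ with primed quantities.

By Lindeberg's theorem, the log-likelihood ratio converges in law to $\mathcal N(-\lambda^2d^2/2,\lambda^2d^2)$ under the null and to $\mathcal N(\lambda^2d^2/2,\lambda^2d^2)$ under the alternative. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\lambda d-z)$. Letting $\lambda$ decrease to $1$ ends the proof. ∎
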